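\documentclass[11pt]{amsart}
\usepackage{amsfonts,amsthm,amsmath}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\prob}{\stackrel{P}{\longrightarrow}}
\newcommand{\one}{{\bf 1}}
\newcommand{\bbr}{{\mathbb R}}
\newcommand{\bbz}{{\mathbb Z}}
\newcommand{\vep}{\varepsilon}

\numberwithin{equation}{section}

\begin{document}

\title[Hill estimator and regular variation]{When does the Hill estimator for truncated data characterize regular variation?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract} By a theorem of Mason, the Hill estimator converges to $1/\alpha$ only if the underlying tail is regularly varying with index $-\alpha$. We ask whether this remains true for the sample based choice of $k$ that Chakrabarty and Samorodnitsky designed for truncated data. That choice depends on two parameters $\beta,\gamma\in(0,1)$, and we assume convergence for every $\beta$ in a finite set $B$. For untruncated or softly truncated data we give a complete answer. If $\gamma^\alpha>e^{-1}$, regular variation follows exactly when $B$ does not consist of integer powers of one number. If $e^{-2}<\gamma^\alpha\le e^{-1}$, it follows exactly when $B$ is not contained in a geometric progression. If $\gamma^\alpha\le e^{-2}$, no finite $B$ suffices. Under hard truncation no finite $B$ suffices for any $\gamma$. We also show that the central limit theorem for this estimator holds, with the usual mean and variance, for a distribution having all moments finite.
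\end{abstract}

\keywords{heavy tails, truncation, Hill estimator, Mason's theorem, regular variation, Kronecker's theorem}
\maketitle

\section{Introduction} Power tails are a common model for insurance claims and network traffic. The evidence offered for such a model is often that an estimator of the tail index settles at a positive value. For the estimator of \cite{hill:1975} this reasoning has a mathematical basis. Write $X_{(1)}\ge\ldots\ge X_{(n)}$ for the order statistics of a positive sample, and put
$$
h(k,n):=\frac1k\sum_{i=1}^k\log\frac{X_{(i)}}{X_{(k)}}\,.
$$
Let the sample be i.i.d., and let $k_n\to\infty$ be deterministic with $k_n/n\to0$ and $k_{n+1}/k_n\to1$. Then $h(k_n,n)\prob1/\alpha\in(0,\infty)$ if and only if the tail is regularly varying with index $-\alpha$. This goes back to \cite{mason:1982}; see also Theorems 3.2.2 and 3.2.4 in \cite{dehaan:ferreira:2006}. Converses of the same kind for other statistics are studied by \cite{ghosh:resnick:2011} and \cite{lo:2012}, again with deterministic $k_n$. In applications $k$ is chosen from the data. The direct half of Mason's theorem has been extended to arbitrary random intermediate sequences by \cite{bhattacharya:2020}. We know of no work on the converse half for a data driven $k$.

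A data driven $k$ is particularly useful for truncated data. Let $H,H_1,H_2,\ldots$ be i.i.d.\ and positive, let $L,L_1,L_2,\ldots$ be i.i.d., non-negative and independent of them, and let $M_n\to\infty$. The model of \cite{cs:2012} is
\begin{equation}\label{model}
X_j:=H_j\one(H_j\le M_n)+(M_n+L_j)\one(H_j>M_n)\,,\qquad 1\le j\le n\,.
\end{equation}
The truncation is called soft if $nP(H>M_n)\to0$ and hard if $nP(H>M_n)\to\infty$. We allow $M_n=\infty$, which gives the untruncated sample. The admissible range of $k$ depends on the unknown $M_n$, so those authors proposed
\begin{equation}\label{khat}
\hat k_n=\hat k_n(\beta,\gamma):=\left[n^{1-\beta}V_n^\beta\right]\,,\qquad V_n:=\sum_{j=1}^n\one(X_j>\gamma X_{(1)})\,,
\end{equation}
with $\beta,\gamma\in(0,1)$. On the logarithmic scale, $V_n$ is the number of near maxima of \cite{pakes:steutel:1997}. When $H$ has a regularly varying tail, \cite{cs:2012} prove that $h(\hat k_n,n)$ is consistent under soft truncation, and also under hard truncation provided that
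\begin{equation}\label{L}
\lim_{n\to\infty}nP(H>M_n)P(L>\vep M_n)=0\quad\mbox{for all }\vep>0\,.
\end{equation}
They suggest computing the estimator for a range of values of the parameters. \cite{chakrabarty:2011} proves that it is asymptotically normal under hard truncation and second order conditions.

Both papers take regular variation as given. We ask whether it can be inferred: if $h(\hat k_n,n)$ converges to the same positive limit for one or several values of $\beta$, must the tail of $H$ be regularly varying? The difficulty is that the distribution now decides where the estimator looks. An irregularity far out in the tail can steer $\hat k_n$ away from an irregularity lower down.

In Section \ref{sec:converse} we answer the question for untruncated and softly truncated data, for every $\gamma$ and every finite set of values of $\beta$. The least number of values needed is two if $\gamma^\alpha>e^{-1}$, three if $e^{-2}<\gamma^\alpha\le e^{-1}$, and infinite otherwise. In Section \ref{sec:normal} we show that even asymptotic normality is compatible with a tail lighter than every power. In Section \ref{sec:hard} we show that under hard truncation the estimator can report any prescribed index when the tail is heavier than every power. Section \ref{sec:practice} discusses the choice of the parameters.

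\section{The converse to consistency}\label{sec:converse} Throughout the paper $H$ is assumed to be unbounded. For the untruncated sample this is equivalent to $\hat k_n/n\prob0$, so it replaces the condition $k_n/n\to0$ in Mason's theorem. Nothing else is assumed about $H$.

Let $\alpha>0$, $\gamma\in(0,1)$ and $\emptyset\ne B\subset(0,1)$. We call $(B,\gamma)$ \emph{conclusive at $\alpha$} if $P(H>\cdot)$ is regularly varying with index $-\alpha$ for every $H$ whose untruncated sample satisfies
\begin{equation}\label{conv}
h\bigl(\hat k_n(\beta,\gamma),n\bigr)\prob\frac1\alpha\quad\mbox{for every }\beta\in B\,.
\end{equation}
A softly truncated sample equals the untruncated one with probability tending to one, so using it in \eqref{conv} makes no difference. The following is our main result.

\begin{theorem}\label{t1} Let $B$ be finite.
\begin{enumerate}
\item[(i)] If $\gamma^\alpha>e^{-1}$, then $(B,\gamma)$ is conclusive at $\alpha$ if and only if $B$ is not contained in $\{\theta^j:j\in\bbz\}$ for any $\theta\in(0,1)$.
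\item[(ii)] If $e^{-2}<\gamma^\alpha\le e^{-1}$, then $(B,\gamma)$ is conclusive at $\alpha$ if and only if $B$ is not contained in $\{a\theta^j:j\in\bbz\}$ for any $a>0$ and $\theta\in(0,1)$.
\item[(iii)] If $\gamma^\alpha\le e^{-2}$, then $(B,\gamma)$ is not conclusive at $\alpha$.
\end{enumerate}
Whenever $(B,\gamma)$ is not conclusive at $\alpha$, \eqref{conv} holds for some $H$ with all moments finite.
\end{theorem}

For example, $B=\{1/2,1/4\}$ is never conclusive. The set $\{1/2,1/3\}$ is conclusive exactly when $\gamma^\alpha>e^{-1}$, and $\{1/2,1/3,1/4\}$ exactly when $\gamma^\alpha>e^{-2}$.

We first fix notation for the whole paper. Put
$$
c:=\alpha\log(1/\gamma)\,,
$$
so that the three cases are $c<1$, $1\le c<2$ and $c\ge2$. Represent the sample as $\alpha\log H_j=Q(T_j)$. Here the $T_j$ are i.i.d.\ standard exponential, and $Q:(0,\infty)\to\bbr$ is non-decreasing and right continuous with $Q(\infty)=\infty$. Let $T_{(1)}>\ldots>T_{(n)}$ be the order statistics and $T_{(n+1)}:=0$. Let $\mu$ be the measure with $\mu((s,t])=Q(t)-Q(s)$, and define
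$$
m(s):=E[Q(s+T_1)-Q(s)]=\int_{(s,\infty)}e^{s-t}\mu(dt)\,.
$$
The function $e^{-s}m(s)$ is non-increasing. If $m$ is finite, integration by parts gives
\begin{equation}\label{ident}
Q(t)-Q(s)=m(s)-m(t)+\int_s^tm(u)\,du\,,\qquad 0<s<t\,.
\end{equation}
Further, let
$$
R(y):=\inf\{t>0:Q(t)>y\}\,,\qquad \phi(t):=R(Q(t)-c)\,.
$$
Then $P(H>x)=\exp\{-R(\alpha\log x)\}$, and $\phi(t)\to\infty$ as $t\to\infty$. Finally, set
$$
\Omega_n:=\{\gamma X_{(1)}<M_n\}\,,\qquad\tau_n:=R(\alpha\log X_{(1)}-c)\,,\qquad\sigma_n:=T_{(\hat k_n)}\,.
$$
For the untruncated sample $\Omega_n$ is certain and $\tau_n=\phi(T_{(1)})$.

The proof runs as follows. Lemmas \ref{l1} and \ref{l2} show that $\alpha h(\hat k_n,n)$ is close to $m(\sigma_n)$, and that $\sigma_n$ is near $\beta\tau_n$. The passage to the mean excess function $m$, and from $m\to1$ to regular variation, follows Mason's method. The new task is to control $m$ at the points that $\sigma_n$ does not visit. Call $Q$ \emph{flat} if for every $K>0$,
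\begin{equation}\label{flat}
Q(t+K)-Q(t-K)<c\quad\mbox{for all large }t\,.
\end{equation}
If $Q$ is not flat, Lemma \ref{l3} shows that regularity spreads from $t$ to $\beta t$, and two suitable values of $\beta$ carry it everywhere. Lemma \ref{l4} uses a counting argument to determine when a flat $Q$ can satisfy \eqref{conv} with $c<2$. Lemmas \ref{l5} and \ref{l6} supply the counterexamples that need $c\ge1$ or $c\ge2$. The remaining counterexample is in Section \ref{sec:normal}.

\begin{lemma}\label{l1} In the model \eqref{model},
\begin{equation}\label{l1.a}
\sigma_n=\beta\log(n/V_n)+o_p(1)\,.
\end{equation}
If $P(\Omega_n)\to1$, and $l_n\ge1$ is deterministic with $P(V_n\ge l_n)\to1$, then
\begin{equation}\label{l1.b}
\log(n/V_n)=\tau_n+O_p(l_n^{-1/2})\,,\qquad\sigma_n=\beta\tau_n+O_p(l_n^{-1/2})\,.
\end{equation}
\end{lemma}

\begin{proof} Let $(\Gamma_i)$ be the arrival times of a unit rate Poisson process. The vector $(T_{(i)})_{i\le n+1}$ has the law of $(\log(\Gamma_{n+1}/\Gamma_i))_{i\le n+1}$. The maximal inequality for the reverse martingale $\Gamma_i/i$ therefore gives, for any deterministic $1\le l_n\le n$,
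\begin{equation}\label{os}
\max_{l_n\le i\le n+1}\left|T_{(i)}-\log(n/i)\right|=O_p(l_n^{-1/2})\,.
\end{equation}
Since $\hat k_n\ge[n^{1-\beta}]$, this proves \eqref{l1.a}. On $\Omega_n$ we have $X_j>\gamma X_{(1)}$ if and only if $H_j>\gamma X_{(1)}$, so that $T_{(V_n+1)}\le\tau_n\le T_{(V_n)}$. As $\hat k_n\ge V_n$, both parts of \eqref{l1.b} follow from \eqref{os}.
\end{proof}

For the rest of this section the sample is untruncated.

\begin{lemma}\label{l2} Fix $\beta\in(0,1)$. If $h(\hat k_n,n)\prob1/\alpha$, then
\begin{equation}\label{growth}
Q(t)=o\left(e^{(1-\beta)t}\right)\quad\mbox{as }t\to\infty\,.
\end{equation}
If \eqref{growth} holds, then $m$ is finite, and for any random integers $k_n$ with $[n^{1-\beta}]\le k_n\le n$,
\begin{equation}\label{approx}
\alpha h(k_n,n)=(1+o_p(1))\,m(T_{(k_n)})+o_p(1)\,.
\end{equation}
In particular, $h(\hat k_n,n)\prob1/\alpha$ if and only if \eqref{growth} holds and $m(\sigma_n)\prob1$.
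\end{lemma}

\begin{proof} If \eqref{growth} fails, there are $\eta>0$ and $t_j\to\infty$ with $Q(t_j+1)-Q(t_j)\ge\eta e^{(1-\beta)t_j}$. Choose $x$ with $\eta e^{(1-\beta)x}>2$, and take $n=[e^{t_j-x}]$. The probability of the event $\{T_{(2)}\le t_j,\ T_{(1)}\ge t_j+1\}$ has a positive limit. For large $j$, on this event $V_n=1$ and
$$
\alpha h(\hat k_n,n)\ge\frac{Q(t_j+1)-Q(t_j)}{n^{1-\beta}}>2\,.
$$
So $h(\hat k_n,n)$ does not converge to $1/\alpha$.

Now assume \eqref{growth}. Then $\int_{(u,\infty)}e^{-t}\mu(dt)=o(e^{-\beta u})$, and in particular $m$ is finite. Choose $u_n$ with $\log n-u_n\to\infty$ so slowly that
\begin{equation}\label{l2.a}
\int_{(u_n,\infty)}ne^{-t}\mu(dt)=o(n^{1-\beta})\,.
\end{equation}
With $N_n(t):=\sum_{j=1}^n\one(T_j\ge t)$, we have
$$
\alpha h(k_n,n)=\frac1{k_n}\int_{(T_{(k_n)},\infty)}N_n(t)\mu(dt)\,.
$$
Since $EN_n(t)=ne^{-t}$, the range $t>u_n$ contributes $o_p(1)$ by \eqref{l2.a}. It also contributes $o_p(1)$ if $N_n(t)$ is replaced by $ne^{-t}$. Since $N_n(u_n)\prob\infty$, \eqref{os} gives $N_n(t)=(1+o_p(1))ne^{-t}$ uniformly in $0<t\le u_n$. It also gives $n/k_n=(1+o_p(1))\exp(T_{(k_n)})$. Together these prove \eqref{approx}.
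\end{proof}

The next lemma uses Kronecker's theorem for two incommensurable scale factors. That device is classical in regular variation; see Section 1.10 of \cite{bgt:1987}. Here the factors act on the logarithm of the tail probability, and the direction is from infinity downwards.

\begin{lemma}\label{l3} Suppose that \eqref{conv} holds, and that $B$ contains $\beta_1,\beta_2$ with $\log\beta_1/\log\beta_2$ irrational. If $Q$ is not flat, then $P(H>\cdot)$ is regularly varying with index $-\alpha$.
\end{lemma}

\begin{proof} For some $K$ the set
$$
A:=\{t>K:Q(t+K)-Q(t-K)\ge c\}
$$
is unbounded. Increasing $K$, we may assume that $K\ge c$. We claim that if $\beta\in B$, $t_j\in A$ and $t_j\to\infty$, then
\begin{equation}\label{l3.a}
m(\beta t_j+x)\longrightarrow1\quad\mbox{locally uniformly in }x\in\bbr\,.
\end{equation}
Fix $x$ and take $n=[e^{t_j+x/\beta}]$. The probability of $\{T_{(2)}\le t_j-K,\ T_{(1)}\ge t_j+K\}$ has a positive limit, and on this event $V_n=1$. By \eqref{l1.a} and Lemma \ref{l2}, there are therefore numbers $x_j\to x$ with $m(\beta t_j+x_j)\to1$. The functions $f_j(y):=e^{-y}m(\beta t_j+y)$ are non-increasing, and $f_j(x_j)\to e^{-x}$. Since $x$ is arbitrary and the limit is continuous, $f_j(y)\to e^{-y}$ locally uniformly. This is \eqref{l3.a}.

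By \eqref{ident} and \eqref{l3.a},
$$
Q(\beta t_j+K)-Q(\beta t_j-K)\longrightarrow2K>c\,.
$$
Hence there is $t_0$ such that $\beta_1t,\beta_2t\in A$ whenever $t\in A$ and $t\ge t_0$. By iteration, if $t\in A$ and $p,q\ge0$ are integers with $\beta_1^p\beta_2^qt\ge t_0$, then $\beta_1^p\beta_2^qt\in A$. By Kronecker's theorem, the gaps of the set $\{p\log(1/\beta_1)+q\log(1/\beta_2):p,q\ge0\}$ tend to zero at infinity. Letting $t\to\infty$ in $A$, we conclude that $A$ is dense in $[t_0,\infty)$.

Any sequence $s_j\to\infty$ is thus eventually within distance one of a sequence $\beta_1t_j$ with $t_j\in A$. So \eqref{l3.a} gives $m(s)\to1$ as $s\to\infty$. By \eqref{ident}, $Q(t+x)-Q(t)\to x$ for every $x$. This says that the tail quantile function $y\mapsto\exp\{Q(\log y)/\alpha\}$ of $H$ is regularly varying with index $1/\alpha$, which is equivalent to the claim.
\end{proof}

\begin{lemma}\label{l4} Suppose that \eqref{conv} holds with $B$ finite, and that $Q$ is flat. Then $c\ge1$. If moreover $c<2$, then $B\subset\{a\theta^j:j\in\bbz\}$ for some $a>0$ and $\theta\in(0,1)$.
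\end{lemma}

\begin{proof} By \eqref{flat}, for every $K$ we have $Q(t-K)>Q(t)-c$ for large $t$. Hence $t-\phi(t)\to\infty$. Since $T_{(1)}=\log n+O_p(1)$, \eqref{l1.b} with $l_n=1$ shows that $V_n\prob\infty$. A second application of \eqref{l1.b} gives
\begin{equation}\label{l4.a}
\sigma_n=\beta\phi(T_{(1)})+o_p(1)\,.
\end{equation}
In particular $\sigma_n\prob\infty$. Flatness also gives $m(s)\le c\sum_{i\ge0}e^{-i}<2c$ for large $s$. Therefore, for every $K$ and all large $s$,
\begin{equation}\label{l4.b}
m(s)\le\mu((s,s+K])+2ce^{-K}\,.
\end{equation}
It follows that $\limsup_{s\to\infty}m(s)\le c$. Since $m(\sigma_n)\prob1$, we get $c\ge1$.

Now let $c<2$. Choose $\vep>0$ and $K$ with $1-\vep-2ce^{-K}>c/2$. By \eqref{l4.b}, if $s_0$ is large, every point $s$ of the unbounded set
$$
G:=\{s\ge s_0:m(s)\ge1-\vep\}
$$
satisfies $\mu((s,s+K])>c/2$. Let $g_1<g_2<\ldots$ be a maximal subset of $G$ whose points are at least $K$ apart. Every point of $G$ is within $K$ of some $g_i$, and
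\begin{equation}\label{l4.c}
Q(g_i+K)-Q(g_{i-1})>c\,.
\end{equation}

Take $n=[e^{g_i}]$. The probability that $T_{(1)}\in[g_i+K,g_i+K+1]$ has a positive limit, whereas $P(\sigma_n\in G)\to1$ for each $\beta\in B$. By \eqref{l4.a}, for all large $i$ there are a point $t_i$ in that interval and indices $j_\beta(i)$ such that $v_i:=\phi(t_i)$ satisfies
\begin{equation}\label{l4.d}
|\beta v_i-g_{j_\beta(i)}|\le K+1\quad\mbox{for every }\beta\in B\,.
\end{equation}
We have $g_i-v_i\to\infty$ because $t-\phi(t)\to\infty$, and $v_i\ge g_{i-1}$ by \eqref{l4.c}. Consequently $v_{i+1}-v_i\to\infty$. Thus \eqref{l4.d} implies that, for large $i$,
$$
j_\beta(i)<i\quad\mbox{and}\quad j_\beta(i+1)>j_\beta(i)\,.
$$
The integers $i-j_\beta(i)$ are then eventually positive and non-increasing. So they are eventually equal to a constant $p_\beta$, and $\log g_{i-p_\beta}-\log v_i\to\log\beta$. For $\beta>\beta'$ in $B$ it follows that
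$$
\log g_{i+p_{\beta'}-p_\beta}-\log g_i\longrightarrow\log(\beta/\beta')>0\,.
$$
Hence $p_{\beta'}>p_\beta$, and by averaging,
$$
\lim_{i\to\infty}\frac{\log g_i}i=\frac{\log(\beta/\beta')}{p_{\beta'}-p_\beta}\,.
$$
The left hand side does not depend on the pair $\beta,\beta'$. Call it $\log(1/\theta)$. Then every ratio of two elements of $B$ is an integer power of $\theta$, as required. If $B$ has one element there is nothing to prove.
\end{proof}

We now build distributions from interlacing sequences like those in the last proof. Consider sequences such that, for some $\kappa>0$,
\begin{equation}\label{seq}
\begin{split}
&0<g_1<v_1<g_2<v_2<\ldots\,,\\
&\mbox{each term being at least $1+\kappa$ times the previous one.}
\end{split}
\end{equation}

\begin{lemma}\label{l5} Suppose that \eqref{seq} and one of the following hold.
\begin{enumerate}
\item[(a)] $c\ge1$, and $\beta v_i\in\{g_j:j\ge1\}$ for every $\beta\in B$ and all large $i$.
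\item[(b)] $c\ge2$, and $\beta v_i\in\{g_j,v_j:j\ge1\}$ for every $\beta\in B$ and all large $i$.
\end{enumerate}
Then \eqref{conv} holds for some $H$ with all moments finite.
\end{lemma}

\begin{proof} Let $d:=0$ in case (a) and $d:=1$ in case (b), so that $c-d\ge1$. Put
$$
d_i:=d+\frac1{i+1}\,,\qquad\tilde v_i:=v_i+\frac1{v_i}\,,\qquad\tilde g_i:=g_i+\frac1{g_i}+\log(c-d)\,.
$$
After discarding finitely many terms of \eqref{seq}, we have $\tilde g_1<\tilde v_1<\tilde g_2<\ldots$. Define $Q:=0$ on $(0,\tilde g_1)$, and
$$
Q:=ic-d_i/2\ \mbox{ on }[\tilde g_i,\tilde v_i)\,,\qquad Q:=ic+d_i/2\ \mbox{ on }[\tilde v_i,\tilde g_{i+1})\,.
$$
This function is non-decreasing because $0<d_i<c$. Its jump at $\tilde v_i$ tends to $d$, and its jump at $\tilde g_i$ tends to $c-d$. Since $Q(t)=O(\log t)$, all moments of $H$ are finite and \eqref{growth} holds.

For $t\in[\tilde g_{i+1},\tilde g_{i+2})$, the number $Q(t)-c=ic\pm d_{i+1}/2$ lies strictly between $ic-d_i/2$ and $ic+d_i/2$. Hence $\phi(t)=\tilde v_i$. So, with probability tending to one, $\tau_n=\tilde v_{i_n}$ for a random index $i_n\prob\infty$, and $\tau_n\le T_{(1)}/(1+\kappa/2)$. By \eqref{l1.b} with $l_n=1$, there is $\kappa'>0$ with $P(V_n\ge n^{\kappa'})\to1$.

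Fix $\beta\in B$ and write $w_n:=\beta v_{i_n}$, which is $O_p(\log n)$. By \eqref{l1.b} with $l_n=n^{\kappa'}$,
$$
\sigma_n=w_n+\frac{\beta^2+o_p(1)}{w_n}\,.
$$
Thus $w_n<\sigma_n<w_n+1/w_n$ with probability tending to one. If $w_n=g_j$, the first jump of $Q$ after $\sigma_n$ is at $\tilde g_j$. Its size is $c-d+o(1)$, and its distance from $\sigma_n$ is $\log(c-d)+o(1)$. If $w_n=v_j$, which happens only in case (b), the first jump is at $\tilde v_j$, with size $1+o(1)$ and distance $o(1)$. In both cases this jump contributes $1+o(1)$ to $m(\sigma_n)$. The later jumps contribute $o(1)$, because their sizes are bounded and their spacings tend to infinity. So $m(\sigma_n)\prob1$, and Lemma \ref{l2} completes the proof.
\end{proof}

Ties play no role in this example, since no two values of $Q$ differ by exactly $c$. Spreading each atom of $H$ over a sufficiently short interval leaves $V_n$ unchanged and alters $h(\hat k_n,n)$ by $o_p(1)$. So $H$ may be taken to have a density.

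The last lemma shows that the sequences in (b) exist for every finite $B$. On the logarithmic scale we need a set $\Lambda$ whose translates by the numbers $\log\beta$ add at most one new point to each of its gaps. We use large boxes in the group generated by these numbers, which are almost invariant as in F{\o}lner's condition. The boxes are staggered so that the new points produced by one box are separated by the points of the others.

\begin{lemma}\label{l6} Let $B\subset(0,1)$ be finite and $\rho\in(0,1)$. There is a sequence satisfying \eqref{seq}, with each term at most $1/\rho$ times the previous one, such that $\beta v_i\in\{g_j,v_j:j\ge1\}$ for every $\beta\in B$ and all large $i$.
\end{lemma}

\begin{proof} Let $A:=\{\log(1/\beta):\beta\in B\}$ and $\ell:=\max A$. Let $\omega=(\omega_1,\ldots,\omega_r)$ be a $\bbz$-basis of the additive group generated by $A$, and put $J:=2^r$. Let $\Sigma$ be the finite set of all sums of elements of $A$ that do not exceed $(2J+1)\ell$. Repetitions and the empty sum are allowed. Choose a positive multiple $q$ of $4$ so large that every element of $\Sigma$ equals $z\cdot\omega$ for some $z\in\bbz^r$ with $\|z\|_\infty\le q/4$.

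Divide $\{0,\ldots,q-1\}^r$ into cubes $C_1,\ldots,C_J$ with $q/2$ points on each side, and extend the indexing by $C_{j+J}:=C_j$. The cube
$$
C_j^+:=C_j+\{-q/4,\ldots,q/4\}^r
$$
has $q$ points on each side. On any such cube, $\pi(z):=\sum_{i=1}^rz_iq^{i-1}$ takes each residue modulo $q^r$ exactly once.

Let $\eta:=1/(4(J+1))$. The $\omega_i$ are rationally independent. By Kronecker's theorem, $\omega/\delta$ comes arbitrarily close to $(1,q,\ldots,q^{r-1})$ modulo $q^r$, for arbitrarily small $\delta>0$. We can therefore fix $\delta$ with $0<4\delta<\min\{\ell,\log(1/\rho)\}$ and
$$
{\rm dist}\left(z\cdot\omega/\delta,\ \pi(z)+q^r\bbz\right)<\eta\quad\mbox{for all }z\in C_1^+\cup\ldots\cup C_J^+\,.
$$
For $j\ge1$ and $C\subset C_j^+$, define
$$
F_j(C):=\left\{z\cdot\omega+\delta\left(q^rp+\frac j{J+1}\right):z\in C,\ p\in\bbz\right\}\,.
$$
Each $x\in F_j(C)$ has a \emph{label}, the integer $\nu$ with $|x/\delta-j/(J+1)-\nu|<\eta$. The labels that occur are exactly the elements of $\pi(C)+q^r\bbz$, and distinct points of $F_j(C_j^+)$ have distinct labels. Now put
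$$
D_j:=F_j(C_j)\cap[2\ell j,2\ell(j+J)]\,,\qquad\Lambda_j:=(D_j-\Sigma)\cap[2\ell j,\infty)\,,
$$
and $\Lambda:=\bigcup_{j\ge1}\Lambda_j$.

Let $x\in\Lambda_j$ and $\lambda\in A$. Write $x=y-s$ with $y\in D_j$ and $s\in\Sigma$. Then $s\le2\ell J$, so $s+\lambda\in\Sigma$ and $x-\lambda\in D_j-\Sigma\subset F_j(C_j^+)$. Thus $x-\lambda$ belongs either to $\Lambda_j$ or to
$$
\partial_j:=F_j(C_j^+)\cap[2\ell j-\ell,2\ell j)\,.
$$
Also, $\Lambda\cup(\Lambda-A)$ lies in finitely many cosets of $\delta(J+1)^{-1}\bbz$. So the distances between its distinct points are bounded away from zero.

For $j>J$ and $\nu\in\bbz$, let $W_j:=[2\ell(j-1),2\ell j]$ and
$$
I_{j,\nu}:=\left\{x:\nu-1+\eta<\frac x\delta-\frac j{J+1}<\nu-\eta\right\}\,.
$$
We claim that
\begin{equation}\label{l6.a}
I_{j,\nu}\subset W_j\quad\mbox{implies}\quad I_{j,\nu}\cap\Lambda\ne\emptyset\,.
\end{equation}
Indeed, there is $i\in\{1,\ldots,J\}$ with $\nu\in\pi(C_{j-i})+q^r\bbz$. Let $x$ be the point of $F_{j-i}(C_{j-i})$ with label $\nu$. Then $x/\delta-j/(J+1)$ is within $\eta$ of $\nu-i/(J+1)$, so $x\in I_{j,\nu}$. Since $W_j\subset[2\ell(j-i),2\ell(j-i+J)]$, we have $x\in D_{j-i}\subset\Lambda$. This proves \eqref{l6.a}.

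Let $x_0<x_1<\ldots$ be the points of $\Lambda$ beyond $2\ell J$. Every closed subinterval of $W_j$ of length $2\delta$ contains some $I_{j,\nu}$, so \eqref{l6.a} gives $x_i-x_{i-1}\le4\delta$. Two points of the same $\partial_j$, $j>J$, with labels $\nu'<\nu$ have $I_{j,\nu}$ between them. They are therefore separated by a point of $\Lambda$. Points of different sets $\partial_j$ are more than $\ell>4\delta$ apart. Hence each interval $(x_{i-1},x_i)$ contains at most one point of $\Lambda-A$. Let $\log g_i$ be that point if there is one, and the midpoint of the interval otherwise. With $v_i:=e^{x_i}$, all the requirements are met.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}] A finite $B$ is contained in some $\{\theta^j:j\in\bbz\}$ if and only if $\log\beta/\log\beta'$ is rational for all $\beta,\beta'\in B$. Suppose that \eqref{conv} holds, that we are in case (i) or (ii), and that $B$ satisfies the condition stated for that case. Then $Q$ is not flat by Lemma \ref{l4}, and Lemma \ref{l3} gives regular variation.

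In all other cases we must find an $H$ with all moments finite that satisfies \eqref{conv}. The tail of such an $H$ cannot be regularly varying. If $B\subset\{\theta^j:j\in\bbz\}$, one is given for every $\gamma$ by Theorem \ref{t2} below, whose proof does not use the present theorem. If $c\ge1$ and $B\subset\{a\theta^j:j\in\bbz\}$, where $a$ is not an integer power of $\theta$, we may assume that $\theta<a<1$. Then Lemma \ref{l5}(a) applies with $v_i=\theta^{-i}$ and $g_i=a\theta^{-i}$. If $c\ge2$, we combine Lemma \ref{l6} with Lemma \ref{l5}(b).
\end{proof}

\section{Asymptotic normality without regular variation}\label{sec:normal} One might hope that the fluctuations of the estimator reveal what its limit does not. We show that they need not. For a single $\beta$, or for finitely many powers of one number, the central limit theorem of \cite{chakrabarty:2011} holds unchanged for a tail lighter than every power. For truncated data we assume \eqref{L} and
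\begin{equation}\label{C}
\lim_{n\to\infty}nP(H>\gamma M_n)^{2-\beta}(\log n)^2=0\,.
\end{equation}
For a regularly varying tail under hard truncation, \eqref{C} is equivalent to Assumption C in the arXiv version of that paper.

\begin{theorem}\label{t2} Let $\alpha>0$ and $\theta\in(0,1)$, and let $B$ be a finite subset of $\{\theta^j:j\ge1\}$. There is an unbounded $H$ with all moments finite such that, for every $\beta\in B$ and every $\gamma\in(0,1)$,
\begin{equation}\label{clt}
\sqrt{\hat k_n}\left\{h(\hat k_n,n)-\frac1\alpha\right\}\Longrightarrow N\left(0,\frac1{\alpha^2}\right)\,.
\end{equation}
This holds for the untruncated sample, and for the sample \eqref{model} whenever \eqref{L} and \eqref{C} hold.
\end{theorem}

\begin{proof} Replacing $\theta$ by one of its roots, we may assume that $\theta^2(2-\beta)>1$ for all $\beta\in B$. Let $a_j:=\theta^{-j}-j$ and $b_j:=\theta^{-j}+j$ for $j\ge j_0$, with $j_0$ so large that $0<a_j<b_j<a_{j+1}$. Let $\mu$ be Lebesgue measure on $\bigcup_j[a_j,b_j]$, plus an atom of mass $1-e^{b_j-a_{j+1}}$ at each $b_j$. Put $Q(t):=\mu((0,t])$. Then $Q(t)=O((\log t)^2)$, so all moments of $H$ are finite.

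The atom at $b_j$ contributes to $\int e^{-t}\mu(dt)$ exactly what Lebesgue measure on $(b_j,a_{j+1})$ would. Its mass is at most $\min(1,a_{j+1}-b_j)$. Therefore
\begin{equation}\label{t2.a}
m=1\mbox{ on each }[a_j,b_j)\,,\qquad Q(s+x)-Q(s)\le x+1\mbox{ for all }s,x>0\,.
\end{equation}

Fix $\beta=\theta^p\in B$ and $\gamma$. By \eqref{L}, $P(\Omega_n)\to1$. We first show that $V_n$ is small. If $t\in[a_j,a_{j+1})$ and $j$ is large, then $\phi(t)\ge a_{j-1}$. Hence $\liminf_{t\to\infty}\phi(t)/t\ge\theta^2$. Since $X_{(1)}\ge\min(H_{(1)},M_n)$,
$$
\tau_n\ge\min\left\{\phi(T_{(1)}),\ -\log P(H>\gamma M_n)\right\}\,.
$$
By \eqref{l1.b} with $l_n=1$, the choice of $\theta$, and \eqref{C},
\begin{equation}\label{t2.b}
\frac{V_n^2}{\hat k_n}=O_p\left(ne^{-(2-\beta)\tau_n}\right)=o_p\left((\log n)^{-2}\right)\,.
\end{equation}

Next we locate $\sigma_n$. When $\tau_n$ is positive it lies in the support of $\mu$. So with probability tending to one, $\tau_n\in[a_{i_n},b_{i_n}]$ for a random index $i_n\prob\infty$. By \eqref{l1.b},
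$$
\left|\sigma_n-\theta^{-(i_n-p)}\right|\le\beta i_n+O_p(1)\,.
$$
The interval $[a_{i_n-p},b_{i_n-p}]$ has half length $i_n-p$. So $\sigma_n$ lies inside it, at a distance from the endpoints that tends to infinity in probability. Write $f_n(x):=Q(\sigma_n+x)-Q(\sigma_n)$. For every fixed $K$, with probability tending to one,
\begin{equation}\label{t2.c}
\int_0^\infty f_n(x)e^{-x}dx=1\quad\mbox{and}\quad f_n(x)=x\mbox{ for }0\le x\le K\,.
\end{equation}

We now condition on the top of the sample, in the spirit of \cite{chakrabarty:2011}. Without changing the law of the ordered sample, we may attach $L_i$ to $T_{(i)}$. For a fixed $v$, let $X^*$ be the largest of the observations arising from $T_{(1)},\ldots,T_{(v)}$. Then
$$
\Omega_n\cap\{V_n=v\}=\left\{\gamma X^*<M_n\,,\ H_{(v+1)}\le\gamma X^*<H_{(v)}\right\}\,.
$$
This event is determined by $T_{(1)},\ldots,T_{(v+1)}$ and the $L_i$, and on it $\hat k_n$ equals the constant $k=[n^{1-\beta}v^\beta]$. By \eqref{t2.b} we may assume that $k\ge v+3$. Given these variables and $T_{(k)}$, the variables $T_{(v+2)},\ldots,T_{(k-1)}$ are the order statistics of i.i.d.\ exponentials conditioned to lie between $T_{(k)}$ and $T_{(v+1)}$. The corresponding observations are not truncated. Thus, with probability tending to one,
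$$
\alpha\hat k_nh(\hat k_n,n)=S_n+\sum_{i=1}^{\hat k_n-V_n-2}f_n(\xi_i)\,.
$$
Here $S_n$ is the contribution of the $V_n+1$ largest observations. The $\xi_i$ are conditionally i.i.d., with the standard exponential law conditioned to lie below
$$
\Delta_n:=T_{(V_n+1)}-\sigma_n=\log(\hat k_n/V_n)+O_p(1)\,,
$$
where the last equality comes from \eqref{os}.

On $\Omega_n$ we have $0\le S_n\le(V_n+1)(Q(T_{(1)})+c)$. So $S_n$ and $V_n$ are both $o_p(\hat k_n^{1/2})$ by \eqref{t2.b}. By \eqref{t2.a}, \eqref{t2.b} and \eqref{t2.c}, the conditional mean of $f_n(\xi_1)$ is
$$
1+O_p\left((2+\Delta_n)e^{-\Delta_n}\right)=1+O_p\left(\frac{V_n\log n}{\hat k_n}\right)=1+o_p\left(\hat k_n^{-1/2}\right)\,.
$$
For the same reasons, its conditional variance tends to one in probability, and its conditional third moment is bounded. The Berry--Esseen inequality, applied conditionally, now gives \eqref{clt}.
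\end{proof}

Hard truncation is compatible with \eqref{C} for this $H$. Take $\alpha\log M_n=Q(\theta^{-j})$, where $\theta^2\log n<\theta^{-j}\le\theta\log n$. Then $P(H>M_n)\ge n^{-\theta}$ and $P(H>\gamma M_n)\le\gamma^{-\alpha}n^{-\theta^2}$ for large $n$.

\section{Hard truncation}\label{sec:hard} In Lemma \ref{l3}, a steep stretch of $Q$ was detected because it made $V_n=1$ with positive probability. Hard truncation removes this possibility. As a result no finite $B$ suffices, even if convergence is known for all $\gamma$ and for a wide class of truncation levels at once.

\begin{theorem}\label{t3} Let $\alpha>0$ and let $B\subset(0,1)$ be finite. There are $H$ and $p>0$, with $P(H>x)\ge(\log x)^{-p}$ for all large $x$, that have the following property. For every $\beta\in B$, every $\gamma\in(0,1)$, and all $L$ and $M_n\to\infty$ satisfying \eqref{L} and
\begin{equation}\label{hard}
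\lim_{n\to\infty}\frac{nP(H>M_n)}{(\log n)^2}=\infty\,,
\end{equation}
the sample \eqref{model} satisfies $h(\hat k_n,n)\prob1/\alpha$.
\end{theorem}

For this $H$, condition \eqref{hard} holds whenever $M_n$ grows at most polynomially.

\begin{proof} Fix $\rho\in(\max B,1)$ and take the sequence of Lemma \ref{l6}. Discard finitely many terms, so that the intervals $[w-1/w,w+1/w]$ around its terms $w$ are disjoint subsets of $(0,\infty)$. Let $\mu$ have, for every $i$, an atom of mass $e^{v_i-g_i}$ at $v_i-1/v_i$ and an atom of mass one at $v_i+1/v_i$. Put $Q(t):=\mu((0,t])$. The bounds on the ratios of consecutive terms give $\kappa'>0$ such that, for large $t$,
\begin{equation}\label{t3.a}
e^{\kappa't}\le Q(t)=O\left(e^{(1-\rho)t}\right)\,.
\end{equation}
The lower bound yields the claim about $P(H>x)$. The upper bound yields \eqref{growth} for every $\beta\in B$.

As $w\to\infty$ through the terms of the sequence,
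\begin{equation}\label{t3.b}
\sup_{|s-w|<1/w}|m(s)-1|\longrightarrow0\,.
\end{equation}
Indeed, the first atom after $s$ contributes $1+o(1)$ to $m(s)$. It is the atom at $v_j+1/v_j$ if $w=v_j$, and the atom at $v_j-1/v_j$ if $w=g_j$. In the latter case the atom at $v_j+1/v_j$ contributes $O(e^{g_j-v_j})$. In both cases the atoms with index $i>j$ contribute $O(\sum_{i>j}e^{v_j-g_i})=o(1)$.

Let $r_n:=-\log P(H>M_n)$, so that $r_n\to\infty$ and $r_n\le\log n$ for large $n$. Let $U_n$ be the number of truncated observations. With probability tending to one, $\Omega_n$ occurs and $V_n\ge U_n\ge ne^{-r_n}/2$. For large $n$, on that event $X_{(1)}\ge M_n$, and $\tau_n$ is an atom of $\mu$ not exceeding $r_n$. Write $\tau_n=v_{i_n}\pm1/v_{i_n}$ and $w_n:=\beta v_{i_n}$. Then $w_n\prob\infty$ and $w_n=O_p(\log n)$. By \eqref{l1.b} and \eqref{hard},
$$
\sigma_n=w_n+\frac{\pm\beta^2+o_p(1)}{w_n}\,.
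$$
Hence $m(\sigma_n)\prob1$ by \eqref{t3.b}. If $h_0$ denotes the Hill statistic of $H_1,\ldots,H_n$, then \eqref{approx} gives $h_0(\hat k_n,n)\prob1/\alpha$.

It remains to compare $h$ with $h_0$. We have $V_n/n\prob0$ by \eqref{l1.b}, so $\hat k_n>V_n\ge U_n$ with probability tending to one. The two statistics then differ only in the terms of the truncated observations. On $\Omega_n$, once $M_n\ge1$, this gives
$$
\alpha\left|h(\hat k_n,n)-h_0(\hat k_n,n)\right|\le\frac1{\hat k_n}\sum_{j=1}^n(Q(T_j)+c)\one(T_j\ge r_n)\,.
$$
By \eqref{t3.a} the sum has expectation $O(ne^{-\rho r_n})$. Also $\hat k_n\ge ne^{-\beta r_n}/4$ with probability tending to one. Since $\rho>\beta$, the difference is $o_p(1)$.
\end{proof}

\section{What this means in practice}\label{sec:practice} Consistency of $h(\hat k_n,n)$ under regular variation does not depend on $\beta$ and $\gamma$. What agreement between several estimates says about the model does depend on them. With untruncated or softly truncated data, Theorem \ref{t1} suggests comparing two values of $\beta$ whose logarithms have an irrational ratio, such as $1/2$ and $2/3$. It also suggests taking $\log(1/\gamma)$ smaller than the common estimate of $1/\alpha$. The restriction on $\gamma$ disappears if a whole interval of values of $\beta$ is used, as in a Hill plot.

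\begin{theorem}\label{t4} If $B\subset(0,1)$ has positive Lebesgue measure, then $(B,\gamma)$ is conclusive at $\alpha$ for all $\gamma\in(0,1)$ and $\alpha>0$.
\end{theorem}

\begin{proof} Assume \eqref{conv}. We may suppose that $\inf B>0$. Being uncountable, $B$ contains two numbers whose logarithms have an irrational ratio. By Lemma \ref{l3} it suffices to show that $Q$ is not flat.

Suppose that it is. Then $Q(t)=o(t)$. As in the proof of Lemma \ref{l4}, $m$ is eventually bounded and \eqref{l4.a} holds for each $\beta\in B$. By \eqref{ident}, $\int_1^tm(u)\,du=o(t)$. Since $\tau_n\prob\infty$, it follows that
$$
\int_Bm(\beta\tau_n-1)\,d\beta\prob0\,.
$$
On the other hand, $e^{-s}m(s)$ is non-increasing and $m(\sigma_n)\prob1$. So \eqref{l4.a} gives $P(m(\beta\tau_n-1)\ge e^{-3})\to1$ for each $\beta\in B$. By Fubini's theorem and bounded convergence, the measure of $\{\beta\in B:m(\beta\tau_n-1)\ge e^{-3}\}$ tends in probability to that of $B$. This is a contradiction.
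\end{proof}

Two questions are not settled here. Theorem \ref{t1} uses one value of $\gamma$, and we have not classified finite grids that use several values, all at most $e^{-1/\alpha}$. We also do not know whether an interval of values of $\beta$ restores the converse under hard truncation. In that regime, Theorem \ref{t3} shows that agreement on a finite grid cannot by itself establish a power tail.

\end{document}
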